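# Linear separation with concave distance costs: a short proof of the localization property

Claude

*Autonomous unpublished manuscript*

**Abstract** Let two finite sets in $\mathbb{R}^d$ be given that are not linearly separable, and let each misclassified point pay a nonnegative concave function, vanishing at zero, of its distance to the classifying hyperplane in some fixed norm. Plastria and Carrizosa showed that the total cost is minimized by some hyperplane through $d$ affinely independent data points. We give a short, self-contained proof. The equation of any other hyperplane splits into a sum of two equations, each satisfied by more data points, and by the triangle inequality and concavity one of the two costs no more than the original. No polyhedral theory, compactness or continuity is used. The corresponding result for approximating a finite set that contains $d$ affinely independent points follows.

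**Keywords** Linear separation · Linear approximation · Concave costs · Conformal sums

**Mathematics Subject Classification** 90B85 · 90C26

## 1 Concave misclassification costs

A nonconstant affine function $h(x)=\langle u\,;\,x\rangle-\beta$ on $\mathbb{R}^d$ defines the hyperplane $H(h)=\{x : h(x)=0\}$. It separates the nonempty finite sets $A,B\subset\mathbb{R}^d$ when

$$h(a)\ge 0\quad\forall a\in A,\qquad h(b)\le 0\quad\forall b\in B. \tag{1}$$

If no such $h$ exists, $A$ and $B$ are called not linearly separable. In that case no hyperplane contains $A\cup B$, since its equation would satisfy (1).

Violations of (1) may be counted, as in Mangasarian (1994), or measured by distances, as in Mangasarian (1999). For the latter, fix a norm $\gamma$ with dual norm $\gamma^\circ$, and write

$$\|h\| \stackrel{\text{def}}{=} \gamma^\circ(u),\qquad t^+\stackrel{\text{def}}{=}\max\{t,0\}.$$

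Thus $\|\cdot\|$ satisfies the triangle inequality and is positive on nonconstant affine functions. The distance from $a\in A$ to its correct halfspace is $(-h(a))^+/\|h\|$, and that from $b\in B$ is $h(b)^+/\|h\|$, see Carrizosa and Plastria (2008).

Plastria and Carrizosa (2014) cover both criteria by giving each data point a cost function from

$$\mathcal{F}\stackrel{\text{def}}{=}\{f:\mathbb{R}^+\to\mathbb{R}^+ \mid f \text{ concave},\ f(0)=0\}.$$

Such an $f$ may jump at $0$. It is nondecreasing: for $0\le s<t<T$, concavity and $f(T)\ge0$ give $f(t)\ge\frac{T-t}{T-s}f(s)$, and we let $T\to\infty$. With $f_a,f_b\in\mathcal{F}$ for $a\in A$, $b\in B$, their Problem (7) reads

$$\begin{array}{ll}\min & F(h)\stackrel{\text{def}}{=}\displaystyle\sum_{a\in A}f_a\!\left(\frac{(-h(a))^+}{\|h\|}\right)+\sum_{b\in B}f_b\!\left(\frac{h(b)^+}{\|h\|}\right)\\[3mm] \text{s.t.} & h \text{ affine and nonconstant.}\end{array} \tag{2}$$

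Note that $F(th)=F(h)$ for all $t>0$.

Their main theorem is the *localization property*: for sets that are not linearly separable, some optimal hyperplane of (2) passes through $d$ affinely independent data points. For linear costs this was already known, both in approximation (Martini and Schöbel 1998; Plastria and Carrizosa 2001) and in separation (Carrizosa and Plastria 2008). He and Little (2023) treat the counting criterion for data in general position. Froese et al. (2022) handle concave losses of regression residuals by passing to the vertices of polyhedra.

The only earlier proof of the full theorem that we know is the original one. It obtains quasiconcavity of $F$ on suitable cones by representing its level sets as conical hulls, and cuts such a cone with a normalizing equation. It then checks that the resulting polyhedron is bounded and that the denominator does not vanish on it, and finally passes to an extreme point.

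In this note we replace that construction by one explicit identity $h=h_1+h_2$ and one inequality. Both have antecedents. The identity is the basic step in the decomposition into conformal (cancellation-free) sums of Rockafellar (1969), see also Müller and Regensburger (2016). Geometrically it is the classical device of turning a hyperplane until it meets another data point, applied in both directions. The inequality is a two-point form of the quasiconcavity found by Plastria and Carrizosa (2014), proved here directly. Our contribution is the observation that these two steps suffice. Both are proved in full below.

## 2 The localization property

The first lemma involves neither the norm nor the costs.

**Lemma 1** *Let $X\subset\mathbb{R}^d$ be finite and not contained in a hyperplane. Let $h$ be a nonconstant affine function such that $H(h)$ does not contain $d$ affinely independent points of $X$. Then $h=h_1+h_2$, where $h_1,h_2$ are nonconstant affine functions, $h_1h_2\ge0$ on $X$, and each $h_i$ vanishes at more points of $X$ than $h$ does.*

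*Proof* Let $Z=X\cap H(h)$. Vanishing on $Z$ imposes at most $d-1$ independent linear conditions on the $(d+1)$-dimensional space of affine functions. Hence some affine $g$ that is not a multiple of $h$ vanishes on $Z$.

Let $m$ and $M$ be the least and the greatest value of $g/h$ on the nonempty set $X\setminus Z$. Then $m<M$, since otherwise the nonzero affine function $g-mh$ would vanish on all of $X$. Put

$$h_1=\frac{g-mh}{M-m},\qquad h_2=\frac{Mh-g}{M-m},$$

so that $h_1+h_2=h$. Both functions vanish on $Z$. On $X\setminus Z$ both ratios $h_i/h$ are nonnegative, and each is zero at some point. Finally, each $h_i$ has a zero but is not identically zero, because $g$ is not a multiple of $h$. So it is nonconstant. □

**Lemma 2** *Let $h_1$, $h_2$ and $h=h_1+h_2$ be nonconstant affine functions with $h_1h_2\ge0$ on $A\cup B$. Then $F(h)\ge\min\{F(h_1),F(h_2)\}$.*

*Proof* Let $\lambda_i=\|h_i\|/(\|h_1\|+\|h_2\|)$, so that $\lambda_1+\lambda_2=1$. For $b\in B$ the sign condition gives $h(b)^+=h_1(b)^++h_2(b)^+$. By the triangle inequality,

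$$\frac{h(b)^+}{\|h\|}\ \ge\ \frac{h_1(b)^++h_2(b)^+}{\|h_1\|+\|h_2\|}\ =\ \lambda_1\frac{h_1(b)^+}{\|h_1\|}+\lambda_2\frac{h_2(b)^+}{\|h_2\|}. \tag{3}$$

The same holds at each $a\in A$ for $-h,-h_1,-h_2$. Applying the nondecreasing concave functions $f_a,f_b$ and summing gives $F(h)\ge\lambda_1F(h_1)+\lambda_2F(h_2)$. □

**Theorem 3** (Plastria and Carrizosa 2014) *Suppose that no hyperplane contains $A\cup B$, as is the case when $A$ and $B$ are not linearly separable. Then the minimum in (2) is attained by some $h$ that vanishes at $d$ affinely independent points of $A\cup B$.*

*Proof* Call a nonconstant affine function a *candidate* if it vanishes at $d$ affinely independent points of $A\cup B$. If a feasible $h$ is not a candidate, split it by Lemma 1 with $X=A\cup B$, and replace it by the cheaper of $h_1,h_2$. By Lemma 2 the cost does not increase. The number of data points on the hyperplane does increase, so repeating this step leads to a candidate costing no more than $h$.

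Since $d$ affinely independent points determine a hyperplane, there are only finitely many candidates up to positive factors. A cheapest candidate therefore exists, and it is optimal. □

The sum in (2) plays no special role. By (3), the vector of misclassification distances of $h$ dominates a convex combination of those of $h_1$ and $h_2$. The same proof thus gives Theorem 3 for any objective that is a componentwise nondecreasing quasiconcave function of this vector.

The proof also needs no separate case for a hyperplane that has all the data strictly on one side. Assertion (13) of Plastria and Carrizosa (2014) deduces from nonseparability that this case does not occur, but it can: take $d=1$, $A=\{0,2\}$, $B=\{1\}$ and $h(x)=x-3$. Their argument is easily repaired by first translating the hyperplane until it touches the data. Here Lemma 1 applies as it stands, and with $g(x)=x$ it yields $x-3=\frac32(x-2)-\frac12x$.

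## 3 Application to approximation

Now let a single finite set $X\subset\mathbb{R}^d$ be given, with a cost $f_x\in\mathcal{F}$ for each $x\in X$. Charging every point for its distance to the hyperplane, on whichever side it lies, gives the problem

$$\begin{array}{ll}\min & \displaystyle\sum_{x\in X}f_x\!\left(\frac{|h(x)|}{\|h\|}\right)\\[3mm] \text{s.t.} & h \text{ affine and nonconstant.}\end{array} \tag{4}$$

We recover Corollary 4 of Plastria and Carrizosa (2014) by their reduction, stating explicitly the hypothesis on $X$ that the conclusion requires.

**Corollary 4** *If $X$ contains $d$ affinely independent points, then the minimum in (4) is attained by some $h$ that vanishes at $d$ affinely independent points of $X$.*

*Proof* If some hyperplane contains $X$, it has cost zero and meets the requirement. Otherwise Theorem 3 applies with $A=B=X$. Since $f_x(0)=0$, we have $f_x((-t)^+)+f_x(t^+)=f_x(|t|)$ for all real $t$, so (2) is then exactly (4). □
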